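# A Short Proof of Identifiability for Compositional Sequential Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Koukorinis, Colombo, Zhu and Silva (2024) model a sequence of categorical interventions as a product of lagged effects acting on unit-level coefficients. Their main theorem asserts that the coefficients and the effects are identifiable. We give a short proof: compare two parameter values, and subtract their mean equations at the first intervention level where they differ. The printed statement is false, so it has to be amended. We make explicit two design conventions that the original proof already uses, and we exclude a Lebesgue-null set of coefficients. Counterexamples show that none of these three amendments can be dropped. The conclusion is unchanged: exact, global identification at every lag, in both effect families.

## 1 Contribution

When units receive several interventions over time, most action sequences never occur in the data. Predicting their outcomes requires learning each intervention as a module that can be recombined with the others. Yu et al. [1] propose a multiplicative model for this purpose. Their Theorem 1 says that its modules are determined by conditional means.

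**Scope.** We give *a simpler proof of that identification theorem*. It allows any number of units, features and intervention levels, and it covers both effect families of [1]. No result of [1] is used.

**Challenge.** The original proof reconstructs the parameters. It applies pseudo-inverses, tracks two auxiliary sequences of products, and solves a nonlinear system for the decay parameters. It then repeats the construction in an induction that relies on spacing between interventions. Identifiability asks only for *uniqueness*, which needs none of these computations.

The statement itself also needs care. Its assumptions allow all unit-level coefficients to be zero, and then the means carry no information about any effect. It therefore cannot be proved literally. Section 2 lists each amendment and explains why it is needed.

**Problem statement.** The data consist of covariates $z_n$, outcomes $x_n^{1:T}$ and actions $d_n^{1:T}$ for units $n=1,\dots,N$. Action $0$ is the default. The other actions are called *levels*, and a unit receives each level at most once. As in [1], we are given the feature vectors and conditional means

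$$
\phi_n^t:=\phi(x_n^{1:t-1},z_n)\in\mathbb R^r,\qquad 
m_n^t:=\mathbb E[X_n^t\mid x_n^{1:t-1},z_n,\mathrm{do}(d_n^{1:t})].
$$

A quantity is *identifiable* if it takes its true value under every parameter choice that reproduces all the $m_n^t$.

Section 2 presents the model and the results, and Section 3 discusses earlier work. All proofs are in Appendix A.

## 2 A Uniqueness Approach for Intervention Composition

Write $\odot$ for the entrywise product. The model of [1] is

$$
m_n^t=(\phi_n^t)^{\mathsf T}\Big(\beta_n\odot\bigodot_{s=1}^{t}\psi_{d_n^s}(t-s)\Big). \tag{1}
$$

Here $\beta_n\in\mathbb R^r$ belongs to unit $n$, and $\psi_d(j)\in\mathbb R^r$ is the effect of level $d$ at lag $j\ge0$. Its $l$-th entry is written $\psi_l(d,s,s+j)$ in [1]. The default action has $\psi_0\equiv(1,\dots,1)$.

**Effect families.** Each level has a known dimensionality $k_d$ and is of one of two known types.

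- *Time-bounded:* $\psi_d(0),\dots,\psi_d(k_d-1)$ are free, and the last of them is repeated at all later lags.
- *Time-unbounded:* $k_d=3$, and each entry of $\psi_d(j)$ has the form $aq^j+c$, with its own $a,c\in\mathbb R$ and $q\in(0,1)$.

### 2.1 Identification and Data Assumptions

We number the assumptions as in [1]. The first two apply to every unit $n$, and the last two to every level $d$ in the data.

**Assumption 1.** *There is a time $T_{0_n}\ge r$ such that $d_n^t=0$ for all $t\le T_{0_n}$.*

**Assumption 2.** *The matrix $A_n$ with rows $(\phi_n^t)^{\mathsf T}$, $2\le t\le T_{0_n}$, has rank $r$.*

**Assumption 3.** *No entry of any $\psi_d(j)$ is zero. There are a time $t_d$ and a cohort $\mathcal N_d$ of at least $r$ units that receive $d$ at time $t_d$, such that:*

*(i) the cohort is observed under the default action for the next $k_d-1$ steps;*

*(ii) for one fixed numbering of the levels, its members received only levels smaller than $d$ before time $t_d$.*

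**Assumption 4.** *For $0\le j<k_d$, the matrix $A_{dj}$ with rows $(\phi_n^{t_d+j})^{\mathsf T}$, $n\in\mathcal N_d$, has rank $r$.*

These are the assumptions of [1], together with two conventions taken from its proof.

- **Window.** The printed assumptions cover $k_d-1$ lags. The original proof uses one lag for each free value, including three lags in the time-unbounded case. We therefore use $k_d$ lags.
- **Order.** The printed assumptions allow any time $t_d$. The original proof takes the cohort at the first appearance of $d$. That choice implies Assumption 3(ii), on numbering the levels by first appearance.

For $n\in\mathcal N_d$ and $0\le j<k_d$, collect the effects of the earlier actions in

$$
p_{ndj}:=\bigodot_{s<t_d}\psi_{d_n^s}(t_d+j-s).
$$

Let $M_{dj}$ be the matrix with rows $(\phi_n^{t_d+j}\odot\beta_n\odot p_{ndj})^{\mathsf T}$, $n\in\mathcal N_d$. By Assumption 3(i), Eq. (1) for this cohort reads

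$$
(m_n^{t_d+j})_{n\in\mathcal N_d}=M_{dj}\,\psi_d(j). \tag{2}
$$

We can now state the main result.

**Theorem 1.** *Fix a dataset and effects $\psi$ satisfying Assumptions 1–4. Then all $\beta_n$ are identifiable. The functions $\psi_d$ of all levels in the data are identifiable whenever every $M_{dj}$ has rank $r$. This rank condition holds for all $\beta\in\mathbb R^{Nr}$ outside the zero set of a nonzero polynomial.*

The zero set of a nonzero real polynomial has Lebesgue measure zero [2], so identification holds for almost every $\beta$. The competing parameters may be anywhere in the model. They need not be generic, nonzero or close to the truth.

**Notes.** The original proof applies a left inverse of $A_{dj}$ to the cohort's means, and then divides by a unit's coefficients. This step presupposes that the vectors $\beta_n\odot p_{ndj}$ equal a common vector $v$ with no zero entry. In that case $M_{dj}=A_{dj}\operatorname{diag}(v)$ has rank $r$, so Theorem 1 applies with no exceptional set. Theorem 1 also covers cohorts whose members have different coefficients and different pasts.

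One could instead suppose that each unit's conditional mean is known as a function of $(x,z)$. Evaluating the mean of one cohort member $n$ at all the cohort's histories gives Eq. (2) with the matrix $A_{dj}\operatorname{diag}(\beta_n\odot p_{ndj})$. Under that reading, the same proof applies to every $\beta$ with no zero entry.

### 2.2 Sharpness and Random Data

The two results below are not used in the proof of Theorem 1. The first justifies the amendments.

**Proposition 1.** *Identifiability can fail under the printed assumptions of [1] if any one of the three amendments (exceptional set, window, order) is dropped while the other two are kept. The exceptional set cannot be replaced by the requirement that $\beta$ have no zero entry.*

The second shows that the exceptional set is harmless when the features are generated by the model, and so depend on $\beta$. Both parts apply to the Gaussian likelihood of [1, Section 3], and part (a) applies to its Gaussian prior.

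**Proposition 2.** *Fix $\psi$ and a measurable basis $\phi$.*

*(a) Suppose that $\beta$ and the dataset have a joint density with respect to the product of Lebesgue measure and a $\sigma$-finite measure. Then, almost surely, every $M_{dj}$ has rank $r$ whenever Assumptions 1–4 hold.*

*(b) Fix the actions, the cohorts, and any $\beta$ with no zero entry. Suppose that units are independent, covariates are identically distributed, and each outcome has an everywhere positive density given its past. If Assumptions 1–4 hold almost surely, then almost surely every $M_{dj}$ has rank $r$.*

## 3 Further Related Work

The only earlier proof we know of is that of Yu et al. [1, Appendix B]. The model and the assumptions are theirs, as is the plan of treating the burn-in period first and the levels in order afterwards. Our contribution is the argument by subtraction, the weighted matrix in Eq. (2), and the corrected statement.

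Agarwal et al. [3] identify dynamic effects recursively in an additive factor model. Bravo-Hermsdorff et al. [4] and Kekić et al. [5] identify unseen combinations of interventions in factor-graph and additive models, respectively.

Two ingredients of our proof are classical. Proving generic full rank by evaluating a determinant at one convenient point is standard in identifiability theory; see Allman, Matias and Rhodes [6]. The fact that three terms determine a sequence $aq^j+c$ underlies Aitken's extrapolation method [7].

## 4 Conclusion

**Findings.** At the first level where two parameter values disagree, their mean equations are linear systems with the same matrix. Full rank rules out the disagreement. The argument needs no waiting time before an intervention. It also covers constant time-unbounded effects, for which the inversion formulas of [1] are undefined.

**Limitations.** Theorem 1 is an amended form of the printed theorem, which is false. Like the original, it assumes known features and exact conditional means.

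**Future work.** Lower bounds on the singular values of $M_{dj}$ may turn the same subtraction into an error bound for estimated means.

## Appendix A. Proofs

**Theorem 1.** *Fix a dataset and effects $\psi$ satisfying Assumptions 1–4. Then all $\beta_n$ are identifiable. The functions $\psi_d$ of all levels in the data are identifiable whenever every $M_{dj}$ has rank $r$. This rank condition holds for all $\beta\in\mathbb R^{Nr}$ outside the zero set of a nonzero polynomial.*

**Proof.** Let $(\tilde\beta,\tilde\psi)$ give the same means as $(\beta,\psi)$. The burn-in period gives $A_n(\beta_n-\tilde\beta_n)=0$, so $\tilde\beta=\beta$.

Suppose that $d$ is the smallest level in the data with $\tilde\psi_d\ne\psi_d$. By Assumption 3(ii), $M_{dj}$ depends only on the data, on $\beta$ and on smaller levels. It is therefore the same for both parameter values, and subtracting the two versions of Eq. (2) gives

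$$
M_{dj}\big(\psi_d(j)-\tilde\psi_d(j)\big)=0,\qquad 0\le j<k_d.
$$

By full rank, $\psi_d$ and $\tilde\psi_d$ agree at the first $k_d$ lags. These lags determine the whole function. For a time-bounded level this is the definition. For a time-unbounded level, the increments $a(q-1)q^j$ of each entry form a geometric progression, which is determined by its first two terms (it is zero if the first term is). Hence $\tilde\psi_d=\psi_d$, a contradiction.

Finally, $\det(M_{dj}^{\mathsf T}M_{dj})$ is a polynomial in $\beta$. By Assumption 3 we may evaluate it at the entrywise reciprocals $\beta_n=1/p_{ndj}$, $n\in\mathcal N_d$. There $M_{dj}=A_{dj}$, so the value is nonzero by Assumption 4. The product of these finitely many nonzero polynomials is the required one. $\Box$

**Proposition 1.** *Identifiability can fail under the printed assumptions of [1] if any one of the three amendments (exceptional set, window, order) is dropped while the other two are kept. The exceptional set cannot be replaced by the requirement that $\beta$ have no zero entry.*

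**Proof.** Take $k_d=3$ throughout. Constant effects belong to both families.

*Exceptional set.* Let $r=N=2$ and $z_n=n$, and give both units the actions $(0,0,0,1,0,0)$. Set $\phi_n^1=\phi_n^2=(1,0)$, $\phi_n^3=(0,1)$, and $\phi_n^t=(1,z_n)$ for $t\ge4$. Take $\beta_n=(1,1/n)$ and $\psi_1\equiv(1+c,1-c)$ with $|c|<1$. Assumptions 1–4 hold, but $m_n^t=2$ for all $t\ge4$, whatever the value of $c$.

*Window.* Let $r=N=1$ and $\phi\equiv1$, with actions $(0,0,1,0,2,0,0,\dots)$ and any $T\ge7$. The printed two-lag window and Assumption 3(ii) both hold. For $c\ne0$, take the time-bounded effects $\psi_1=(1,1,c,c,\dots)$ and $\psi_2\equiv1/c$. For every $\beta_1$ and every $c$, all the means equal $\beta_1$.

*Order.* Let $r=1$ and $N=2$, with actions $(0,0,1,2,0,0)$ and $(0,0,2,1,0,0)$. Set $\phi_n^3=0$, and $\phi_n^t=1$ otherwise. Take $\psi_1\equiv c$ and $\psi_2\equiv1/c$ with $c\ne0$. With $t_1=t_2=4$, $\mathcal N_1=\{2\}$ and $\mathcal N_2=\{1\}$, all the assumptions except 3(ii) hold. For every $\beta$, the means $m_n^t=\phi_n^t\beta_n$ do not depend on $c$. $\Box$

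**Proposition 2.** *Fix $\psi$ and a measurable basis $\phi$.*

*(a) Suppose that $\beta$ and the dataset have a joint density with respect to the product of Lebesgue measure and a $\sigma$-finite measure. Then, almost surely, every $M_{dj}$ has rank $r$ whenever Assumptions 1–4 hold.*

*(b) Fix the actions, the cohorts, and any $\beta$ with no zero entry. Suppose that units are independent, covariates are identically distributed, and each outcome has an everywhere positive density given its past. If Assumptions 1–4 hold almost surely, then almost surely every $M_{dj}$ has rank $r$.*

**Proof.** (a) Each dataset admits finitely many choices of cohorts. By Theorem 1, the values of $\beta$ for which the assumptions hold but the rank condition fails form a Lebesgue-null set. Fubini's theorem gives the claim.

(b) Fix $d$ and $j$, and put $t=t_d+j$. Because the densities are positive, the laws of the histories $(X_n^{1:t-1},Z_n)$ all have the same null sets.

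Suppose that one row of $A_{dj}$ lay in a fixed proper subspace with positive probability. Then so would each row, and by independence so would all the rows at once. This contradicts Assumption 4. Hence each row of $A_{dj}$ avoids any fixed proper subspace almost surely.

The rows of $M_{dj}$ are obtained from those of $A_{dj}$ by fixed invertible diagonal maps, so they are independent and have the same property. Conditioning on the preceding rows, each of the first $r$ rows almost surely lies outside the span of its predecessors. Thus $M_{dj}$ has rank $r$. $\Box$
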